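\documentclass[10pt,english,aps,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Circular Coloring of Sparse Random Graphs: Symmetry Breaking and the Circular Chromatic Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schmidt, Guenther and Zdeborov\'a predicted that circular colorings of random graphs can break the rotational symmetry between colors. We prove this. For every degree $d\ge3$ and every sufficiently long cycle of colors, the model on a random regular graph has a first-order ferromagnetic transition, which we locate asymptotically. For odd cycles, its ground state energy approaches that of 2-coloring exponentially fast in the number of colors. The symmetry also breaks at zero energy. For large $k$ and any circumference between $k$ and $k+1$, colorability ends within a bounded distance of the degree where ordinary $k$-colorability ends. Near this degree all proper colorings are crystalline. Consequently the circular chromatic number of random regular and Erd\H{o}s--R\'enyi graphs is an explicit integer for all large constant degrees outside windows of length $2\ln2-1+o(1)$. We also show that, on Erd\H{o}s--R\'enyi graphs and apart from the effect of short odd cycles, the circular chromatic number is concentrated and depends continuously on the average degree. This proves the conjecture of Frieze and Pegden that its values are dense.
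\end{abstract}

\maketitle

\section{Introduction}

Most statistical physics treatments of random constraint satisfaction problems assume that a symmetry between values survives in the solutions, so that each value is used about equally often. Schmidt, Guenther and Zdeborov\'a \cite{SGZ} found with the cavity method that circular coloring violates this assumption. The present paper proves that it does, and works out what this means for the circular chromatic number of sparse random graphs.

In the model of \cite{SGZ}, each node $v$ of a graph $G$ carries a color $s_v\in\mathbb Z_q$. An edge $uv$ is \emph{satisfied} if $s_u-s_v=\pm1$. The energy is the number of unsatisfied edges, and its minimum is $E_{\rm gs}(q)$. If $S(s)$ is the number of satisfied edges, the Gibbs measure is $\mu_\beta(s)=e^{\beta S(s)}/Z$.

The model belongs to a family with a real parameter $r\ge2$ \cite{Vince,Zhu}. A \emph{circular $r$-coloring} is a map from the nodes to $\mathbb R/r\mathbb Z$ that sends adjacent nodes to points at distance at least $1$. The least feasible $r$ is the \emph{circular chromatic number} $\chi_c(G)$, and $\chi-1<\chi_c\le\chi$. For odd $q$, one has $E_{\rm gs}(q)=0$ exactly when $\chi_c\le 2+2/(q-1)$. We write $U_r(G)$ for the least number of edges whose deletion makes $G$ circularly $r$-colorable.

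We consider the uniformly random $d$-regular graph $G_{n,d}$ and the Erd\H{o}s--R\'enyi graph $G(n,d/n)$. All parameters are fixed as $n\to\infty$, and ``w.h.p.'' means with probability tending to one.

\subsection{Context in mathematics}

The study in \cite{SGZ} was motivated by Ne\v{s}et\v{r}il's Pentagon Problem \cite{Nesetril}, which asks whether cubic graphs of large girth have $\chi_c\le5/2$. Hatami \cite{Hatami} proved that random cubic graphs have $\chi_c>7/3$. We do not settle the Pentagon Problem. Nor do we address the full replica symmetry breaking that \cite{SGZ} predicts for the pentagon.

The closest work on Erd\H{o}s--R\'enyi graphs is by Frieze and Pegden \cite{FP}. They showed that $\chi_c$ is close to $2$ just above average degree one, unless there is a short odd cycle, and they posed three conjectures. The first was proved in \cite{GKK}. The third says that no interval $(a,b)$ with $2\le a<b$ is avoided w.h.p.\ by $\chi_c$ at every constant average degree. They proved the case $a=2$.

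Ordinary coloring is much better understood. Put
\[
d_k=(2k-1)\ln k .
\]
For each $\varepsilon>0$ and all large $k$, both $G_{n,d}$ and $G(n,d/n)$ are w.h.p.
\begin{equation}\label{eq:known}
k\text{-colorable if } d\le d_k-2\ln2-\varepsilon,\qquad
\text{not $k$-colorable if } d\ge d_k-1+\varepsilon .
\end{equation}
See \cite{CEH} for the regular case and \cite{CV,CO} for the other. These results place $\chi_c$ only in an interval of length one.

\subsection{Summary of the main results}

\subsubsection{The ferromagnetic transition}

Let $\rho(G)$ be the largest ratio of edges to nodes among the bipartite subgraphs of $G$. For $G_{n,d}$ with $d\ge3$ it lies w.h.p.\ in $[7/6,d/2]$. Given $\varepsilon,\eta>0$, define two sets of configurations.
\begin{itemize}
\item The \emph{paramagnet} $\mathcal P$: here $S(s)\le n/\ln^2q$, and the color frequencies are within total variation distance $\varepsilon$ of uniform.
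\item The \emph{ferromagnet} $\mathcal F$: here $S(s)\ge\eta n$, and some color is carried by at least $2\eta n$ nodes.
\end{itemize}

\begin{theorem}\label{thm:transition}
For each $d\ge3$ there is $\eta>0$ with the following property. For every $\varepsilon\in(0,1)$ and $q\ge q_0(d,\varepsilon)$ there is $c>0$ such that w.h.p.\ $G=G_{n,d}$ satisfies
\[
\mu_\beta(\mathcal P\cup\mathcal F)\ge1-e^{-cn}\qquad\text{for all }\beta\ge0 .
\]
Moreover, there is $\beta_c=\beta_c(G)$ with $|\beta_c\,\rho(G)/\ln q-1|\le\varepsilon$ such that $\mu_\beta(\mathcal F)/\mu_\beta(\mathcal P)$ is at most $e^{-\eta n(\beta_c-\beta)/2}$ for $\beta\le\beta_c$, and at least $e^{\eta n(\beta-\beta_c)/2}$ for $\beta\ge\beta_c$.
\end{theorem}

The constant $\eta$ does not depend on $q$. Thus both the energy and the largest color frequency jump at $\beta_c$. At zero temperature we can say more.

\begin{theorem}\label{thm:ground}
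For each $d\ge3$ there are $\kappa,C>0$ such that, for every odd $q\ge5$, the following holds w.h.p.\ on $G_{n,d}$. Every ground state has a color $j_0$ such that, for all $\ell\ge1$, at most $e^{-\kappa(\ell-1)}n$ nodes have a color at cyclic distance at least $\ell$ from $j_0$. Furthermore,
\[
e^{-Cq}\,n\;\le\;E_{\rm gs}(2)-E_{\rm gs}(q)\;\le\;Ce^{-\kappa q/2}\,n .
\]
\end{theorem}

Convergence of the two energies, without a rate, is attributed to Molloy in \cite{SGZ}.

\subsubsection{Crystallization of proper colorings}

All the ordered phases tabulated in \cite{SGZ} have positive ground state energy. On a large circle the symmetry already breaks in the colorable phase. The solutions then make almost no use of the fractional part of the circumference.

\begin{theorem}\label{thm:integer}
Let $\varepsilon>0$ and $k\ge k_0(\varepsilon)$. If $d\ge d_k-1+\varepsilon$, then w.h.p.\ $\chi_c\ge k+1$, both for $G_{n,d}$ and for $G(n,d/n)$. Hence in both ensembles w.h.p.
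\[
\chi_c=\chi=k+1\qquad\text{whenever}\qquad d_k-1+\varepsilon\le d\le d_{k+1}-2\ln2-\varepsilon .
\]
\end{theorem}

So both bounds in \eqref{eq:known} hold for circular $r$-colorability, for every $r\in[k,k+1)$. The steps have length about $2\ln k$, and the windows between them have length $2\ln2-1+2\varepsilon$. For regular graphs and small $\varepsilon$, this leaves at most one undetermined degree for each large $k$.

The next statement describes the solutions. Given a circular $r$-coloring, let $X$ be the distance between the colors of two independent uniformly random nodes.

\begin{theorem}\label{thm:crystal}
Let $\varepsilon\in(0,1/2)$, $r\ge r_0(\varepsilon)$ and $d\ge(2-\varepsilon^2/4)\,r\ln r$. In both ensembles, w.h.p.\ every circular $r$-coloring satisfies
\[
\Pb(X<\varepsilon)\ge\frac{1-\varepsilon}{r},\qquad \Pb(\varepsilon\le X\le1-\varepsilon)\le\frac{\varepsilon}{r}.
\]
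\end{theorem}

For uniformly distributed colors these probabilities would be $2\varepsilon/r$ and $(2-4\varepsilon)/r$. The theorem is not vacuous: by \eqref{eq:known}, colorings exist up to degree $(2-o(1))r\ln r$.

\subsubsection{Continuity between the steps}

Although $\chi_c$ is an integer for most degrees, it does not jump from one integer to the next. Let $g$ be the length of the shortest odd cycle, with $g=\infty$ for a bipartite graph.

\begin{theorem}\label{thm:continuity}
There are deterministic nondecreasing functions $f_n\ge2$ with the following properties.
\begin{enumerate}
\item[(i)] For each $d>0$, on $G(n,d/n)$,
\[
\chi_c-\max\Big\{f_n(d),\,2+\frac{2}{g-1}\Big\}\longrightarrow0\quad\text{in probability.}
\]
\item[(ii)] For all $C,\varepsilon>0$ there is $\delta>0$ such that $f_n(d+\delta)\le f_n(d)+\varepsilon$ for all $d\le C$ and all large $n$.
\item[(iii)] For all $2\le a<b$ there is a constant $d$ with $\limsup_n\Pb\big(\chi_c(G(n,d/n))\in(a,b)\big)>0$. If $a\ge3$, the upper limit can be taken to be $1$.
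\end{enumerate}
\end{theorem}

Part (iii) is Conjecture 3 of \cite{FP}. Finally, in the uncolorable phase the integers are special at every degree, not only at large ones. Whenever the ground state energy at an integer is extensive, it is discontinuous there.

\begin{theorem}\label{thm:jump}
Let $k\ge3$ be an integer, let $0<d<n$, and put $u_r=\E\,U_r(G(n,d/n))/n$. For every $r\in[2,k)$,
\[
u_r\;\ge\;u_k+\frac{1-d/n}{4d}\,u_k^2 .
\]
\end{theorem}

\section{Counting Circular Colorings}

\subsection{Typical structure of the graph}

We use the following standard facts; see \cite{Bollobas}. The first two hold in both ensembles.
\begin{enumerate}
\item[(P1)] For each $\theta>0$ there is $\alpha=\alpha(\theta,d)>0$ such that w.h.p.\ every set $U$ of at most $\alpha n$ nodes spans at most $(1+\theta)|U|$ edges.
\item[(P2)] For fixed $M$ there are w.h.p.\ at most $\ln n$ cycles of length at most $M$. With probability bounded away from zero there are none.
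\item[(P3)] For $d\ge3$ there is $h=h(d)\in(0,d]$ such that w.h.p.\ every node set $U$ of $G_{n,d}$ has at least $h\min(|U|,n-|U|)$ boundary edges \cite{BollobasIso}.
\item[(P4)] For $d\ge3$, w.h.p.\ $G_{n,d}$ has a cut with at least $7n/6$ edges, and $E_{\rm gs}(2)\ge c_dn$ for some $c_d>0$.
\end{enumerate}
For $d\ge4$, the cut in (P4) comes from Edwards' bound $m/2+(n-1)/4$ for connected graphs with $m$ edges \cite{Edwards}. For $d=3$, use (P2) and the fact that a triangle-free graph of maximum degree three has a cut containing $4/5$ of its edges \cite{BL}. The bound on $E_{\rm gs}(2)$ is the usual first moment bound.

\subsection{First moment bounds}

We work with two multigraphs: the configuration model of degree $d$, and the multigraph formed by $m=\lceil dn/2\rceil$ independent uniform pairs of nodes. Each is simple with probability bounded away from zero, and is then uniform. Also, $G(n,d/n)$ w.h.p.\ contains a uniform graph with $\lceil d'n/2\rceil$ edges, for any fixed $d'<d$. Statements about all proper colorings therefore pass to our two ensembles, with an arbitrarily small change of $d$ in the second.

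Consider partitions of the nodes into a fixed number of labeled parts, with densities $\nu=(\nu_i)$. Declare a symmetric set of ordered pairs of labels to be forbidden. Let $\Phi$ be the sum of $\nu_i\nu_j$ over the forbidden pairs, and let $H$ denote entropy.

\begin{lemma}\label{lem:moment}
In both multigraphs, the expected number of partitions with densities $\nu$ and no edge of a forbidden type is at most $e^{n\Psi+o(n)}$, where
\[
\Psi=H(\nu)+\tfrac d2\ln(1-\Phi).
\]
Suppose in addition that the labels are $0,\dots,k$, that the forbidden pairs are the $(i,i)$ with $i\ge1$, and that $\Phi\le1/2$ and $W:=\sum_{i\ge1}(i-1)\nu_i\ge1$. Count only partitions in which each node with label $i$ has a neighbor with label $j$ for every $1\le j<i$. Then $\Psi$ may be replaced by $\Psi-W(1-\frac1{2W})^d$.
\end{lemma}

\begin{proof}
For independent pairs, a given partition has no forbidden edge with probability $(1-\Phi)^m$. In the configuration model, the probability that the labels at the ends of a directed edge have empirical law $\pi$ is $\exp(-\frac{dn}2D_{\rm KL}(\pi\|\nu\otimes\nu)+O(\ln n))$ \cite[Lemma 2.7]{CEH}. If $\pi$ vanishes on the forbidden pairs, this divergence is at least $-\ln(1-\Phi)$. There are polynomially many $\pi$, so the first claim follows.

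For the second claim we use negative association for balls in bins \cite{DR}: the probability that several bins are all occupied is at most the product of the individual probabilities.

In the configuration model, condition on $\pi$ and mark each half-edge with the label at its other end. The marks in part $i$ are distributed as independent variables with law $p_{ij}=\pi_{ij}/\nu_i$, conditioned on their counts. This conditioning has probability $n^{-O(1)}$. The extra requirement therefore has probability at most
\[
n^{O(1)}\exp\Big(-n\sum_{i>j\ge1}\nu_i(1-p_{ij})^d\Big).
\]
The weights $\nu_i$ in this sum add up to $W$, and $\sum_{i>j\ge1}\nu_ip_{ij}\le1/2$. Jensen's inequality gives the claim.

For independent pairs, condition on having no forbidden edge. A given node with label $i>j\ge1$ then has no neighbor with label $j$ with probability $e^{-dp_{ij}+o(1)}$, where now $p_{ij}=\nu_j/(1-\Phi)$. Again $\sum_{i>j\ge1}\nu_ip_{ij}\le1/2$. Jensen's inequality gives a reduction of at least $We^{-d/(2W)}\ge W(1-\frac1{2W})^d$.
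\end{proof}

Restricting a first moment to locally minimal solutions is a standard device \cite{KKKS,Hatami}. As there are only polynomially many $\nu$, Lemma~\ref{lem:moment} excludes w.h.p.\ any family of partitions whose exponents are bounded above by a negative constant.

\subsection{The satisfied subgraph}

For an edge set $A$, let $\rk A$ be the number of edges in a spanning forest of $A$. A configuration whose set of satisfied edges is $A$ is determined by one color per component and one sign per forest edge. The total weight of these configurations is therefore at most
\begin{equation}\label{eq:weight}
2^{|A|}\,q^{\,n+\lambda|A|-\rk A},\qquad\text{where }\lambda=\beta/\ln q .
\end{equation}

Suppose that $A$ lies in $G_{n,d}$ and that each of its components has at most $\gamma\ge1$ times as many edges as nodes. For any fixed $M$,
\begin{equation}\label{eq:rank}
|A|\le\gamma(1+1/M)\rk A+O(\ln n).
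\end{equation}
Indeed, the inequality holds without the error term for trees and for components with more than $M$ nodes. By (P2) there are at most $\ln n$ other components.

Let $\alpha=\alpha(1/50,d)$ be as in (P1), and set $\eta=\alpha/(600d)$. Call a configuration \emph{diffuse} if every color is carried by fewer than $2\eta n$ nodes.

\begin{lemma}\label{lem:diffuse}
W.h.p.\ on $G_{n,d}$, the satisfied edges $A$ of every diffuse configuration obey $\rk A\ge\frac{12}{13}|A|-O(\ln n)$.
\end{lemma}

\begin{proof}
Let $A_j$ consist of the edges with colors $\{j,j+1\}$, so that $|A_j|<2d\eta n$. We delete at most $|A|/50$ edges so that every component has at most $\alpha n/2$ edges.

If $|A|\le\alpha n/2$, delete nothing. Otherwise split $A_1,\dots,A_q$ into consecutive blocks, closing a block as soon as it has $\alpha n/4$ edges. There are at most $6|A|/(\alpha n)$ blocks, each with at most $\alpha n/2$ edges. Delete the last class $A_j$ of each block. This removes at most $12d\eta|A|/\alpha=|A|/50$ edges, and remaining edges of different blocks share no node.

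Each component now has at most $\alpha n$ nodes. Apply (P1) and \eqref{eq:rank} with $\gamma=51/50$ and $M=50$. Since $(51/50)^2\cdot(50/49)<13/12$, the lemma follows.
\end{proof}

\section{Recoloring at Zero Temperature}

The three lemmas of this section are deterministic.

\subsection{Folding}

\begin{lemma}\label{lem:fold}
Let $s$ be a ground state, let $I$ be a proper nonempty arc of $\mathbb Z_q$, and let $U=s^{-1}(I)$. Then $s$ satisfies at least half of the boundary edges of $U$.
\end{lemma}

\begin{proof}
Both $I$ and its complement are paths in the cycle of colors. Fold each of them onto the colors $\{0,1\}$ by parity. Satisfied edges inside $U$ or inside its complement remain satisfied. Exchanging $0$ and $1$ on $U$ changes the status of every boundary edge. So one of the two foldings satisfies at least half of these edges, and $s$ cannot do worse.
\end{proof}

\subsection{Sweeping}

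Guichard \cite{Guichard} characterized $\chi_c<K$ by the existence of a $K$-coloring in which the edges from color $j$ to color $j+1$ form no directed cycle. The next lemma turns this structure into something cheap to count. The recoloring in case (a) is the shift familiar from the Gallai--Roy theorem.

\begin{lemma}\label{lem:sweep}
Let $K\ge3$ and $t\ge1$ be integers, and suppose that $\chi_c(G)<K$. Then one of the following holds.
\begin{enumerate}
\item[(a)] Deleting at most $2t$ nodes leaves a $(K-1)$-colorable graph.
\item[(b)] The nodes can be partitioned into sets $B_0,A_0,\dots,B_{K-1},A_{K-1}$, each of size at least $t$, such that the union of any two cyclically consecutive sets is independent.
\end{enumerate}
\end{lemma}

\begin{proof}
After rescaling and a small perturbation, the nodes lie on $\mathbb R/K\mathbb Z$, have distinct fractional parts, and adjacent nodes are at distance greater than $1$. Let $C_j$ be the set of nodes in $[j,j+1)$. If some $|C_j|\le2t$, delete that class to obtain (a).

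Otherwise, for $x\in[0,1]$, split $C_j$ into the set $B_j$ of nodes with fractional part below $x$ and the remainder $A_j$. Each of $B_j\cup A_j$ and $A_j\cup B_{j+1}$ lies in an arc of length one and is independent.

Lower $x$ from $1$, and stop the first time that all $|A_j|\ge t$. At that time $|A_i|=t$ for some $i$. If all $|B_j|\ge t$, we have (b). If some $|B_j|<t$, delete $A_i$ and $B_j$. These two sets occupy positions of opposite parity in the cyclic list. The other $2K-2$ sets thus form two runs of even length, and pairing consecutive sets gives (a).
\end{proof}

\subsection{Repairing a few edges}

A small increase of the circumference pays for a linear number of violated edges. The proof combines \L uczak's closure argument \cite{Luczak} with a gradual rotation of colors. A discrete form of this rotation appears in \cite{FP}.

\begin{lemma}\label{lem:repair}
For $K\ge2$ and $\varepsilon\in(0,1)$ there is $L$ with the following property. Let $r\in[2,K]$, let $t\ge1$ be an integer, and suppose that
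\begin{itemize}
\item $U_r(G)\le t$ and $2+2/(g-1)\le r+\varepsilon$;
\item every set $U$ of at most $Lt$ nodes spans at most $(1+1/L)|U|$ edges.
\end{itemize}
Then $\chi_c(G)\le r+\varepsilon$.
\end{lemma}

\begin{proof}
Put $r'=r+\varepsilon$, $R=\lceil K(K+1)/\varepsilon\rceil$ and $L=8R+10$. By rescaling, we obtain a map $\varphi$ into $\mathbb R/r'\mathbb Z$ under which all but at most $t$ edges have length at least $1+\varepsilon/K$. Let $A$ initially consist of the ends of the exceptional edges.

\emph{Closure.} An \emph{ear} is a path with both ends in $A$, or a cycle through one node of $A$, whose other nodes lie outside $A$ and whose length is between $2$ and $2R+3$. As long as an ear exists, add its nodes to $A$. Each step increases the number of spanned edges minus the number of nodes by at least one. After $4t$ steps we would have $|A|\le Lt$, and $A$ would span at least $|A|+2t$ edges. This contradicts the hypothesis. So the process stops, with $|A|\le Lt$.

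\emph{Coloring $A$.} We use the standard reduction by long paths \cite{GGH}. Suppose that $G[A]$ has a minimal subgraph $F$ with no circular $r'$-coloring. Then $F$ is connected and has minimum degree at least two. It is not a cycle, by the assumption on $g$.

Let $F$ have $v$ nodes and $v+x$ edges, so that $1\le x\le v/L$. Its edges split into at most $3x$ paths, possibly closed, whose inner nodes have degree two. One of these has length $\ell\ge L/3$. Along a path of length $\ell$, the possible differences between the end colors fill an arc of length $\ell(r'-2)\ge L\varepsilon/3\ge r'$, which is the whole circle. So a coloring of $F$ without the inner nodes of this path extends to $F$, a contradiction. Hence $G[A]$ has a circular $r'$-coloring $\psi$.

\emph{Extending $\psi$.} For each boundary edge $e=vu$, with $v\in A$ and $u\notin A$, choose $\tau_e\in[-r'/2,r'/2]$ so that $\varphi(u)+\tau_e$ is antipodal to $\psi(v)$. There is no ear. Hence all shortest paths to $A$ from a node $y$ at distance $j\in[1,R+1]$ enter $A$ through the same edge $e(y)$. For the same reason, two adjacent nodes in this range have the same $e(y)$. Put
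\[
\psi(y)=\varphi(y)+\Big(1-\frac{j-1}{R}\Big)\tau_{e(y)},
\]
and put $\psi=\varphi$ at larger distances. Boundary edges now have length $r'/2\ge1$. The length of an edge outside $A$ changes by at most $r'/(2R)\le\varepsilon/K$. So $\psi$ is a circular $r'$-coloring of $G$.
\end{proof}

\section{Results on Symmetry Breaking}

\subsection{Phase diagram for many colors}

The competition between energy and the entropy $\ln q$ per node is the usual mechanism for first-order transitions at large $q$ \cite{KS,HJP}. Here the ordered phase is frustrated, and we avoid computing its free energy by using Lemma~\ref{lem:diffuse}.

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Take $\eta$ as in Lemma~\ref{lem:diffuse}, and write $\lambda=\beta/\ln q$. By (P4),
\begin{equation}\label{eq:Zlower}
Z\ge q^{\,n\max(1,\,7\lambda/6)}.
\end{equation}
Every configuration outside $\mathcal P\cup\mathcal F$ belongs to one of three families. We show that each has exponentially small Gibbs measure, uniformly in $\lambda$, when $q$ is large.

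\emph{Diffuse configurations with $S=a>n/\ln^2q$.} Lemma~\ref{lem:diffuse} and $\rk A\le n$ give $a\le9n/8$. We claim that
\[
n+\big(\lambda-\tfrac{12}{13}\big)a-n\max\big(1,\tfrac{7\lambda}6\big)\le-\frac a{40}.
\]
For $\lambda\le23/26$, the left side is at most $-a/26$. For $\lambda\ge23/26$ it is at most $n[1+\frac98(\lambda-\frac{12}{13})_+-\frac76\lambda]$. This expression decreases in $\lambda$, and at $\lambda=23/26$ it equals $-5n/156\le-a/40$.

There are at most $(edn/2a)^a$ edge sets of size $a$. By \eqref{eq:weight} and \eqref{eq:Zlower}, the diffuse configurations with $S=a$ have measure at most
\[
n^{O(1)}\big(ed\,q^{-1/40}\ln^2q\big)^a\le n^{O(1)}e^{-a}.
\]
Now sum over $a$.

\emph{Configurations that are not diffuse and have $S<\eta n$.} There are at most $q\,2^nq^{(1-2\eta)n}$ of them, each of weight at most $q^{\lambda\eta n}$. By \eqref{eq:Zlower}, their measure is at most $q\,2^nq^{-\eta n}$.

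\emph{Configurations outside $\mathcal P$ with $S\le n/\ln^2q$.} By Hoeffding's inequality there are at most $2^qe^{-2\varepsilon^2n}q^n$ of them. Each has weight at most $e^{\lambda n/\ln q}$. Compare with $Z\ge q^n$ if $\lambda\le1$, and with $Z\ge q^{7\lambda n/6}$ if $\lambda\ge1$.

This proves the first assertion. We next locate the transition. Write $\rho=\rho(G)\ge7/6$.

Let $\lambda=(1+\varepsilon)/\rho$. By (P1), a bipartite subgraph attaining $\rho$ has $v\ge\alpha n$ nodes. Color it with two consecutive colors and color the other nodes arbitrarily. This gives $Z\ge q^{n-v+\lambda\rho v}\ge q^{n+\varepsilon\alpha n}$. The total weight of $\mathcal P$ is at most $q^ne^{\lambda n/\ln q}$. Hence $\mu_\beta(\mathcal F)\to1$.

Let $\lambda=(1-\varepsilon)/\rho$. Any set $A$ of satisfied edges becomes bipartite when its smallest class $A_j$ is deleted. This removes at most $|A|/q$ edges. Applying \eqref{eq:rank} with $\gamma=\rho$, and with $M$ and $q$ large, gives
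\[
\rk A\ge(1-\varepsilon/2)|A|/\rho-O(\ln n).
\]
Since $\rho\le d/2$, the bound \eqref{eq:weight} shows that $\mathcal F$ has weight at most $n^{O(1)}2^{dn}q^{n-\varepsilon\eta n/d}$. Hence $\mu_\beta(\mathcal P)\to1$.

Finally,
\[
\frac{d}{d\beta}\ln\frac{\mu_\beta(\mathcal F)}{\mu_\beta(\mathcal P)}
=\mu_\beta(S\mid\mathcal F)-\mu_\beta(S\mid\mathcal P)\ge\eta n-\frac n{\ln^2q}\ge\frac{\eta n}2 .
\]
The logarithm therefore has a unique zero $\beta_c$, which lies between the two values just considered. Integrating from $\beta_c$ completes the proof.
\end{proof}

\subsection{Ground states}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
Fix a ground state and let $j_0$ be its most frequent color. We first show that its frequency is at least $h/(12d)$. This is clear if the frequency is at least $1/3$. Otherwise some arc of colors carries between $n/3$ and $2n/3$ nodes. By Lemma~\ref{lem:fold} and (P3), at least $hn/6$ satisfied edges leave this set. Each of them meets one of the two end colors of the arc, so one of those colors has frequency at least $h/(12d)$.

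Let $m_\ell$ be the fraction of nodes whose color is at distance at least $\ell$ from $j_0$. For $1\le\ell\le(q-1)/2$, apply Lemma~\ref{lem:fold} to the arc of colors at distance less than $\ell$. Every satisfied boundary edge meets a node whose color is at distance exactly $\ell$. Since $1-m_\ell\ge h/(12d)$,
\[
d\,(m_\ell-m_{\ell+1})\ge\frac h2\min(m_\ell,1-m_\ell)\ge\frac{h^2}{24d}\,m_\ell .
\]
This gives $m_\ell\le e^{-\kappa(\ell-1)}$ with $\kappa=h^2/(24d^2)$.

The satisfied graph becomes bipartite when we delete the edges between the two colors farthest from $j_0$. Thus $E_{\rm gs}(2)-E_{\rm gs}(q)\le dn\,m_{(q-1)/2}$, which is the upper bound.

For the lower bound, start from an optimal configuration with colors $0$ and $1$. By (P2) and (P4), we can greedily choose $e^{-Cq}n$ violated edges whose neighborhoods of radius $q+1$ are disjoint trees. Let $uv$ be one of them. By symmetry, assume that both ends have color $0$.

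As in \cite{FP}, consider the nodes reached from $v$ by a path of $j\le q-1$ satisfied edges, and give them the color $j+1$ modulo $q$. Nodes with $j=q-1$ keep their color $0$, because $q-1$ is even. So every satisfied edge stays satisfied. The node $v$ now has color $1$, and $uv$ becomes satisfied. Doing this at all the chosen edges proves the bound.
\end{proof}

\subsection{The colorability threshold}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
By increasing $k$ if necessary, we may assume that $d_k-1+\varepsilon\le d\le d_{k+1}-1+\varepsilon$. Then $d=2k\ln k+O(\ln k)$. In this proof, asymptotic notation refers to large $k$. Put
\[
K=k+1,\qquad\tau=\frac1{k\ln^{3/2}k},\qquad t=\lceil\tau n\rceil .
\]
We show that w.h.p.\ neither alternative of Lemma~\ref{lem:sweep} occurs.

\emph{Alternative (b).} Let $a_j$ and $b_j$ be the densities of $A_j$ and $B_j$, and put $\Sigma=\sum_ja_jb_j$. Since $a_jb_j\ge\tau(a_j+b_j)/2$, we have $\Sigma\ge\tau/2$. The mass of the forbidden pairs is
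\[
\Phi=\sum_j(a_j+b_{j+1})^2+2\Sigma\ge\frac1K+2\Sigma .
\]
The binary entropy of $x$ is at most $2\sqrt{x(1-x)}$. Hence the entropy of the partition is at most
\[
\ln K+2\sum_j\sqrt{a_jb_j}\le\ln K+2\sqrt{K\Sigma}.
\]
It follows that
\[
\Psi\le\Big[\ln K+\frac d2\ln\Big(1-\frac1K\Big)\Big]+2\sqrt{K\Sigma}-d\Sigma .
\]
The bracket is $O(\ln k/k)$. For large $k$ we have $\Sigma\ge\tau/2\ge16K/d^2$, and so $2\sqrt{K\Sigma}\le d\Sigma/2$. Thus $\Psi\le O(\ln k/k)-d\tau/4<0$.

\emph{Alternative (a).} Give the deleted nodes the label $0$, so that $\nu_0\le3\tau$. Choose a proper coloring of the other nodes with labels $1,\dots,k$ that minimizes the sum of the labels. It meets the extra requirement in Lemma~\ref{lem:moment}.

Let $D$ be the relative entropy of the normalized vector $(\nu_1,\dots,\nu_k)$ with respect to the uniform distribution. Then
\[
H(\nu)\le\ln k-\frac D2+O(\tau\ln k),\qquad\Phi\ge\frac{(1-\nu_0)^2}{k}.
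\]
Expanding the logarithm and using $d\ge d_k-1+\varepsilon$ gives
\[
\ln k+\frac d2\ln\Big(1-\frac1k\Big)\le\frac{1-\varepsilon}{2k}+O\Big(\frac{\ln k}{k^2}\Big).
\]
Since $\tau\ln k=o(1/k)$, we obtain
\[
\Psi\le\frac{1-\varepsilon+o(1)}{2k}-\frac D2 .
\]
If $D\ge2/k$, this is already negative. Otherwise Pinsker's inequality gives $\sum_{i\ge1}|\nu_i-1/k|=O(k^{-1/2})$. In that case $\Phi\le1/2$ and $W=\frac k2(1+O(k^{-1/2}))$, so
\[
W\Big(1-\frac1{2W}\Big)^d=(1+o(1))\,\frac k2\,e^{-2\ln k}=\frac{1+o(1)}{2k}.
\]
The reduced exponent in Lemma~\ref{lem:moment} is at most $(-\varepsilon+o(1))/(2k)<0$.

Thus $\chi_c\ge k+1$ w.h.p. The second assertion follows from \eqref{eq:known} and $\chi_c\le\chi$.
\end{proof}

\subsection{Structure of the proper colorings}

\begin{proof}[Proof of Theorem~\ref{thm:crystal}]
Put $\delta=\varepsilon^2/4$, $M=\lceil2/\delta\rceil$ and $w=1-2/M$. Divide the circle into $N=\lceil Mr\rceil$ equal arcs. If two arcs contain points at distance less than $w$, then no edge can join them. So the induced partition of the nodes has $\Phi\ge\Pb(X<w)$. By Lemma~\ref{lem:moment}, w.h.p.\ every coloring satisfies
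\begin{equation}\label{eq:pairs}
\Pb(X<w)\le\frac{2(\ln N+1)}{d}.
\end{equation}
For large $r$, the assumption on $d$ makes the right side at most $(1+\delta)/r$.

Let $m(y)$ be the fraction of nodes whose color lies in $[y,y+w)$. Then $\int m(y)\,dy=w$, and the Cauchy--Schwarz inequality gives
\[
\E\,(1-X/w)_+=\frac1w\int m(y)^2\,dy\ge\frac wr .
\]
Subtracting this from the previous bound yields $\E[(X/w)\mathbf 1_{X<w}]\le2\delta/r$. Hence $\Pb(\varepsilon\le X<w)\le\varepsilon/(2r)$. Also $\Pb(X<w)\ge w/r$, so $\Pb(X<\varepsilon)\ge(w-\varepsilon/2)/r$. As $w\ge1-\delta>1-\varepsilon/2$, both claims follow.
\end{proof}

Inequality \eqref{eq:pairs} holds for every $d$, and uniformly distributed colors would have $\Pb(X<w)=2w/r$. Colorings that respect the symmetry in this sense therefore cannot exist beyond degree $(1+o(1))r\ln r$. This is half of the true threshold. The crystal survives longer because particles that share a site exclude the same region. The same mechanism produces cluster crystals in soft matter \cite{Likos}.

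\section{Results for Erd\H{o}s--R\'enyi Graphs}

\subsection{Concentration and continuity}

\begin{proof}[Proof of Theorem~\ref{thm:continuity}]
Define
\[
f_n(d)=\inf\{r\ge2:\ \E\,U_r(G(n,d/n))\le n^{2/3}\}.
\]
This is nondecreasing in $d$. One edge changes $U_r$ by at most one, so the Efron--Stein inequality gives $\operatorname{Var}U_r\le dn/2$ for every $r$. For bounded $d$ this has three consequences, uniformly in $r$:
\begin{itemize}
\item if $r>f_n(d)$, then $U_r\le2n^{2/3}$ w.h.p.;
\item if $2\le r<f_n(d)$, then $U_r>0$ w.h.p.;
\item if $U_r\le\ln n$ w.h.p., then $f_n(d)\le r$ for large $n$.
\end{itemize}
Fix $C$. For $d\le C+1$ the chromatic number is w.h.p.\ bounded by a constant. So there is $K\ge3$ with $f_n(d)\le K-1$ in this range, for large $n$. Given $\varepsilon\in(0,1)$, take $L$ from Lemma~\ref{lem:repair}, and take $\alpha=\alpha(1/L,C+1)$ from (P1).

(i) We have $\chi_c\ge2+2/(g-1)$ whenever the graph has an edge, and $\chi_c\ge f_n(d)-\varepsilon$ w.h.p. For the upper bound, apply Lemma~\ref{lem:repair} with
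\[
r=\max\{f_n(d)+\varepsilon,\ 2+2/(g-1)\},\qquad t=\lceil2n^{2/3}\rceil .
\]
Its sparsity hypothesis holds by (P1).

(ii) Let $\delta=\min\{1,\alpha/(2L)\}$. Let $d\le C$, possibly depending on $n$, and put $r=f_n(d)+\varepsilon$. Couple $G(n,d/n)$ inside $G'=G(n,(d+\delta)/n)$. There are w.h.p.\ $(\delta/2+o(1))n$ additional edges, so $U_r(G')\le\delta n$.

Delete one edge from each cycle of $G'$ of length at most $1+2/\varepsilon$. By (P2), this removes at most $\ln n$ edges. Lemma~\ref{lem:repair} applies to the remaining graph with $t=\lceil\delta n\rceil$. Thus $U_{r+\varepsilon}(G')\le\ln n$ w.h.p., and $f_n(d+\delta)\le f_n(d)+2\varepsilon$ for large $n$. Since $d$ was allowed to depend on $n$, the bound is uniform.

(iii) At $d=1/2$ the expected number of cycles is bounded, so $f_n(1/2)=2$ for large $n$. By (i), \eqref{eq:known} and $\chi_c>\chi-1$, we have $\liminf_nf_n(d)\to\infty$ as $d\to\infty$. Fix $r\in(a,b)$. The numbers
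\[
x_n=\inf\{d:\ f_n(d)\ge r\}
\]
are therefore eventually bounded and at least $1/2$. Pass to a subsequence along which $x_n\to d$. By monotonicity and (ii), $f_n(d)\to r$ along this subsequence.

By (P2), the event $2+2/(g-1)<r$ has probability bounded away from zero. It always holds if $r>3$. Part (i) now gives the claim.
\end{proof}

\subsection{Discontinuity of the energy at the integers}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Call a map from the nodes to $\mathbb R/k\mathbb Z$ a \emph{placement} if its fractional parts are a permutation of $0,1/n,\dots,(n-1)/n$. Its cost is the number of edges of length less than $1$. Let $U^*(G)$ be the minimum cost, and put $u^*=\E U^*/n$.

For $r<k$ we have $U^*\le U_r$. To see this, rescale an optimal map from circumference $r$ to circumference $k$, and perturb it so that the fractional parts are distinct. Whether an edge has length greater than $1$ depends only on the integer parts and on the order of the fractional parts. We may therefore space the fractional parts equally.

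Fix an ordering of all placements, and let $x(G)$ be the first optimal one. We claim that
\begin{equation}\label{eq:stable}
x(G-e)=x(G)\quad\text{for every edge $e$ of length less than $1$ in }x(G).
\end{equation}
Indeed, deleting $e$ lowers the cost of $x(G)$ by one, and lowers no cost by more. So $x(G)$ is optimal for $G-e$, and every placement optimal for $G-e$ is optimal for $G$. This proves \eqref{eq:stable}.

Let $p=d/n$ and $y\in[0,1)$. Call a pair of nodes \emph{close} if its distance is less than $y$. By \eqref{eq:stable}, for each pair $e$,
\[
\Pb\big(e\in G,\ e\text{ close in }x(G)\big)\le p\,\Pb\big(e\text{ close in }x(G-e)\big)\le\frac p{1-p}\,\Pb\big(e\text{ close in }x(G)\big).
\]
A placement has at most $yn^2$ close pairs. So the expected number of close edges is at most $d'yn$, where $d'=d/(1-p)$.

Now give node $v$ the color $\lfloor x_v+\omega\rfloor$ modulo $k$, with a common $\omega$ uniform in $[0,1)$. An edge of length greater than $1$ is properly colored. An edge of length $z<1$ is properly colored with probability $z$. Therefore
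\[
u_k\le u^*-y\,(u^*-d'y).
\]
Choose $y=u^*/(2d')\le1/4$. Then $u^*-u_k\ge(u^*)^2/(4d')\ge u_k^2/(4d')$. Since $u_r\ge u^*$, the theorem follows.
\end{proof}

\section{Conclusion}

The color symmetry of circular coloring breaks in two regimes. With a long cycle of colors and any fixed degree $d\ge3$, a first-order transition leads to the ferromagnet predicted in \cite{SGZ}. With a large circumference and a degree near the colorability threshold, every proper coloring is a crystal. In the second regime the broken symmetry determines the threshold, and it forces the circular chromatic number to be an integer for most degrees. On Erd\H{o}s--R\'enyi graphs these integer steps are joined continuously.

Several questions are left open. Theorem~\ref{thm:transition} needs $q$ large, so it does not identify the number of colors at which the transition first becomes discontinuous. We have not shown that the functions $f_n$ converge. We also do not know whether they have a step at every rational value, in particular at the value $5/2$ of the pentagon.

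\end{document}
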